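\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\T}{^{\rm T}}
\newcommand{\rtt}{\rho_{\rm tt}}
\newcommand{\rml}{\rho_{\rm ml}}
\newcommand{\rall}{\rho_{\rm all}}

\title{The Value of Silence in Event-triggered Observability\\ of Single-output Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An event-triggered sensor informs the observer even when it stays silent. This work determines how much communication that information can save. We consider observable single-output linear systems of order $n$ with bounded disturbance and with measurement noise bounded by $r$. Each packet carries the current measurement. A trigger that guarantees output error $E$ is compared, in worst-case long-run rate, with the best fixed sampling schedule that guarantees error $LE$. For triggers that do not store unsent measurements, the answer changes abruptly at $E=2r$. If $r\le E<2r$ and $L>r/(2r-E)$, the trigger saves nothing on any system. If $E/r>2$ is fixed and $n$ is large, the largest saving lies between $\exp(cn/L^2)$ and $\exp(c'n\log L/L^2)$ for $4\le L\le\sqrt{n/\log n}$. It is $n$, up to logarithmic factors, when $L$ is at least $c'\sqrt{n\log n}$ and polynomial in $n$. These last two upper bounds hold for all causal triggers. An exponential saving is already attained by ordinary send-on-delta transmission on a stable system.
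\end{abstract}

\noindent\textbf{Keywords:} Observability, Event-triggered state estimation, Set-membership filtering, Non-uniform sampling.

\section{Introduction}

Event-triggered transmission reduces the load of a sensor network by sending a measurement only when a condition is met, for instance when it has moved far from the last transmitted value \cite{Misk}. The absence of a packet then tells the receiver that the condition was not met. This information has been built into stochastic estimators \cite{Wu,Shi,Luo} and into deterministic error bounds \cite{Trimpe}. Its worth depends on the setting. For a scalar Brownian state, event triggering gains a constant factor over periodic sampling \cite{AB}. The timing of packets can lower the bit rate needed for stabilization \cite{Khoj}. With full-state packets and under regularity assumptions, event triggering cannot improve both the $\ell_2$ gain and the rate of optimal periodic control \cite{AH}.

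Observability under non-uniform sampling has traditionally been studied from the received samples alone \cite{Ding,Wang}. Zheng, Shi and Chen \cite{ZSC} pointed out that this ignores the no-event instants. They introduced $\epsilon$-observability, a worst-case set-membership notion that takes those instants into account, and gave a sufficient condition and an ellipsoidal observer. Their bounds do not involve the communication rate. They therefore leave open the question that motivates the notion: what can an observer guarantee by using silence that it could not guarantee from well-placed samples?

Known results point in two directions. On a symmetric convex uncertainty set, choosing linear measurements adaptively does not improve the worst-case estimate of a linear functional \cite{TWW}. On the other hand, recovering an element of an $n$-dimensional function space in the uniform norm from noisy values may take exponentially many samples \cite{KKT}, unless the noise is allowed to be amplified by about $\sqrt n$ \cite{Du,LSW}. Barvinok \cite{Barv} gave the corresponding upper bounds in the language of polytopes. These static results are the closest antecedents of our work. They do not compare sampling with triggering. They also do not cover a persistently disturbed system, whose outputs lie in no finite-dimensional space and must be estimated causally.

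This paper makes the comparison for observable single-output systems with bounded disturbance, noise bound $r$, and packets that carry the current measurement. Accuracy is the guaranteed output error, and rate is the worst-case long-run fraction of transmissions. The contributions are as follows.

\begin{enumerate}
\item Consider a trigger that does not store unsent measurements and has accuracy $E\in[r,2r)$. It can be replaced by a fixed schedule with no larger rate and any accuracy above $Er/(2r-E)$ (Theorem~\ref{thm:sub}). The loss is independent of the system and its order.
\item Every causal trigger with accuracy $E\ge r$ can be replaced by an eventually periodic schedule, with explicit losses in rate and accuracy that depend only on $n$ and $E/r$ (Theorem~\ref{thm:upper}). The main step shows that a trigger of rate $\rho$ can exist only if the output is predictable about $1/\rho$ steps ahead, with polynomial amplification of errors.
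\item The constant $2$ in the first result is sharp, and the second result is nearly tight. For weakly unstable oscillator banks with rationally independent frequencies and small disturbance, the number of events needed per doubling time falls from $e^{\Omega(n)}$ below $2r$ to $O(\log n)$ above it (Theorem~\ref{thm:bank}, Corollary~\ref{cor:law}). There are also stable systems on which send-on-delta, with any fixed threshold above $2r$, transmits an exponentially small fraction of the samples, while a fixed schedule needs all of them to reach any prescribed accuracy (Theorem~\ref{thm:sod}).
\end{enumerate}

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:crit} gives a criterion for schedules and treats accuracies below $2r$. Section~\ref{sec:sched} constructs a schedule from an arbitrary trigger. Section~\ref{sec:ex} contains the extremal examples, and Section~\ref{sec:conc} concludes.

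\section{Problem Formulation}\label{sec:prob}

We use the model of \cite{ZSC}:
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+w_k,\qquad s_k=Cx_k,\qquad y_k=s_k+v_k,\qquad k\ge0 .
\end{equation}
Here $x_k\in\mathbb R^n$, $y_k\in\mathbb R$, the pair $(A,C)$ is observable, and $x_0$ is arbitrary. The inputs satisfy $\|w_k\|_Q:=(w_k\T Q^{-1}w_k)^{1/2}\le1$ and $|v_k|\le r$, with $Q\succ0$ and $r>0$. A \emph{trajectory} is a state sequence generated by admissible disturbances. Trajectories form a symmetric convex set. A \emph{run} is a trajectory together with admissible measurement noise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\log$ for the natural logarithm.

A \emph{trigger} chooses $\gamma_k\in\{0,1\}$ as a function of $y_0,\dots,y_k$. If $\gamma_k=1$, the value $y_k$ is delivered exactly. The \emph{record} at time $k$ is $(\gamma_j,\gamma_jy_j)_{j\le k}$.

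A trigger is \emph{memoryless} if $\gamma_k=1$ exactly when $y_k\notin I_k$, where the set $I_k\subseteq\mathbb R$ is determined by the record at time $k-1$. Such a sensor may use everything it has sent, but does not store unsent measurements. This class contains the mechanism of \cite{ZSC},
\begin{equation}\label{eq:trig}
\gamma_k=1\iff |y_k-c_k|>\delta ,
\end{equation}
with any reference $c_k$ computed from the earlier record. Send-on-delta transmits $y_0$ and then takes $c_k$ to be the last transmitted value. A \emph{schedule} is a fixed set $S$ of transmission times. It is the memoryless trigger with $I_k=\emptyset$ on $S$ and $I_k=\mathbb R$ elsewhere.

\begin{define}
A trigger has \emph{accuracy} $E\ge r$ if there are estimates $z_k$, depending only on the record at time $k$, with $|z_k-s_k|\le E$ for all $k$ and all runs. Its \emph{rate} is the supremum over all runs of $\limsup_{K\to\infty}K^{-1}\sum_{k<K}\gamma_k$.
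\end{define}

The trigger \eqref{eq:trig} has accuracy $\delta+r$ for every choice of references: take $z_k=y_k$ at events and $z_k=c_k$ otherwise. The next lemma relates accuracy to $\epsilon$-observability.

\begin{lem}\label{lem:transfer}
A trigger has accuracy $E$ if and only if the following holds for every matrix $T$, all times $j,K$ and every $\epsilon$. If $y_0,\dots,y_K$ always determine an ellipsoid of trace at most $\epsilon$ containing $Tx_j$, then the record at time $K$ always determines such an ellipsoid of trace at most $(E/r)^2\epsilon$.
\end{lem}

\begin{proof}
If the accuracy is $E$, then $(r/E)z_k$ is an admissible measurement sequence for the trajectory $(r/E)x_k$. Apply the given observer to it and dilate the result by $E/r$. For the converse take $T=C$ and $j=K$. The interval $[y_K-r,y_K+r]$ is an ellipsoid of trace $r^2$, so the record determines an interval of half-length at most $E$ containing $s_K$.
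\end{proof}

The case $T=I$, $j=0$ is that of $\epsilon$-observability. Accuracy $E$ thus means that triggering inflates $\epsilon$ by at most $(E/r)^2$, at all times and for all linear functions of the state.

Let $\rall(E)\le\rml(E)\le\rtt(E)$ be the infimal rates at accuracy $E$ over all triggers, memoryless triggers and (time-triggered) schedules, respectively. Throughout, $\Lambda=E/r$.

\begin{define}
For $\Lambda,L\ge1$, the \emph{value of silence} $V_n(\Lambda,L)$ is the infimum of the numbers $V$ such that
\[
\rtt(LE)\le V\,\rml(E),\qquad E=\Lambda r,
\]
for every system \eqref{eq:sys} of order at most $n$. It is $\infty$ if there is no such number.
\end{define}

We study two problems.
\begin{enumerate}
\item At which accuracies can silence be replaced by samples at a cost independent of the system?
\item When it cannot, how does its value depend on $n$ and $L$?
\end{enumerate}

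\section{Observability Criterion without Silence}\label{sec:crit}

We first recall a standard symmetry argument of optimal recovery \cite{TWW,MV}.

\begin{lem}\label{lem:crit}
A schedule $S$ has accuracy $E$ if and only if, for every $k$, each trajectory with $|s_j|\le r$ for all $j\in S\cap[0,k]$ satisfies $|s_k|\le E$.
\end{lem}

\begin{proof}
Such a trajectory and its negative can both produce zero samples, which gives necessity. Conversely, half the difference of two trajectories consistent with the same samples satisfies the hypothesis. The consistent values of $s_k$ therefore lie in an interval of length $2E$, and its midpoint serves as $z_k$.
\end{proof}

\begin{rem}
Suppose an arbitrary trigger is used with an observer that disregards silence, so that its bound must hold for every trajectory consistent with the received samples. By the same argument, the event times of the zero run form a schedule with the same accuracy and no larger rate. Hence $\rtt$ is also the optimal rate for all such observers, however the samples are selected.
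\end{rem}

\begin{thm}\label{thm:sub}
Let $r\le E<2r$. For every system \eqref{eq:sys} and every $E'>Er/(2r-E)$,
\[
\rtt(E')\le\rml(E).
\]
\end{thm}

\begin{proof}
Take a memoryless trigger with accuracy $E$, and fix $b\in(E-r,r)$ with $Er/(r-b)\le E'$. Define a reference run with $x_k\equiv0$ as follows. If $[-b,b]\not\subseteq I_k$, choose $y_k\in[-b,b]\setminus I_k$. Otherwise choose $y_k=0$. Let $S$ be the set of event times. Its upper density is at most the rate of the trigger.

We claim that a trajectory with $|s_j|\le r-b$ on $S\cap[0,k]$ has $|s_k|\le E$. Otherwise take the first $k$ at which this trajectory has $|s_k|>E$. Since $E<r+b$, we can scale the trajectory by a factor in $(0,1]$ so that $|s_k|>E$ and $|s_j|\le r+b$ for all $j\le k$.

The scaled trajectory can reproduce the reference record up to time $k$. At $j\in S$, the reference measurement is within $b+(r-b)=r$ of $s_j$. At $j\notin S$, some point of $[-b,b]\subseteq I_j$ is within $r$ of $s_j$. The negative trajectory can reproduce the same record. Then $z_k$ is within $E$ of both $s_k$ and $-s_k$, a contradiction.

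Apply the claim to $(r-b)/r$ times a trajectory as in Lemma~\ref{lem:crit}. This shows that $S$ has accuracy $Er/(r-b)\le E'$.
\end{proof}

\section{From an Event Trigger to a Schedule}\label{sec:sched}

This section treats arbitrary triggers and all $E\ge r$. We first derive a necessary condition for a low rate. It yields a bound on the prior set at the start of each block of time. We then select samples within a block and combine the two parts.

Fix a trigger with accuracy $E$, and an integer $h\ge1$ such that its rate is less than $1/h$. A \emph{block} is an interval $[ih,(i+1)h)$. Define the seminorm
\[
\|x\|_o=\max_{0\le j<h}|CA^jx| .
\]

\subsection{Forcing events}

\begin{lem}\label{lem:force}
Let $(x_k,w_k)_{k\in\mathbb Z}$ satisfy $x_{k+1}=Ax_k+w_k$ and $\sum_{k<0}|x_k|<\infty$. Suppose that for each $0\le j<h$,
\[
\sum_{i\in\mathbb Z}\|w_{j+ih}\|_Q\le1,\qquad \sum_{i\ge1}|Cx_{j-ih}|\le r .
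\]
Then $|Cx_j|\le E$ for $0\le j<h$.
\end{lem}

\begin{proof}
For $\xi_i\in\{-1,0,1\}$, the state and noise
\[
x^\xi_k=\sum_{i\ge0}\xi_ix_{k-ih},\qquad v^\xi_k=-\sum_{i:\,ih>k}\xi_iCx_{k-ih},\qquad k\ge0,
\]
form a run. Its measurements are $y_k=\sum_{0\le i\le k/h}\xi_iCx_{k-ih}$. Up to the end of block $i$ they depend only on $\xi_0,\dots,\xi_i$.

Suppose $|Cx_j|>E$ for some $0\le j<h$. Fix $\xi_0,\dots,\xi_{i-1}$ and compare $\xi_i=1$ with $\xi_i=-1$, setting later coefficients to zero. The two runs have the same record before block $i$, and their outputs at time $ih+j$ differ by more than $2E$. At least one of them therefore has an event in block $i$. Choose that sign and continue. The resulting run has an event in every block, contrary to the choice of $h$.
\end{proof}

Take $x_k=0$ for $k\le0$, with disturbances only at times $0,\dots,h-2$. Lemma~\ref{lem:force} then bounds the response to the disturbances within a block:
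\begin{equation}\label{eq:short}
\Big|\sum_{l<j}CA^{j-1-l}w_l\Big|\le E\max_l\|w_l\|_Q,\qquad 0\le j<h .
\end{equation}

\subsection{Prior set}

Lemma~\ref{lem:force} only concerns trajectories whose past is summable. We need a bound when the past is merely bounded. An auxiliary Kalman filter connects the two cases.

\begin{lem}\label{lem:prior}
For each $E'\ge E$ there is $i_0$ with the following property. If $i\ge i_0$ and a trajectory has $|s_k|\le E'$ for all $k<ih$, then $\|x_{ih}\|_o\le25n^3\Lambda E'$.
\end{lem}

\begin{proof}
\emph{Step 1: the auxiliary filter.} Put $F=A^h$, and let $\mathcal W_h$ be the set of states reachable from $0$ in $h$ steps. By John's theorem, a symmetric convex body of dimension at most $n$ lies between a centered ellipsoid and its $\sqrt n$-fold dilate. Apply it to $\mathcal W_h$, and to the unit ball of $\|\cdot\|_o$ modulo its kernel. We obtain $n\times n$ matrices $B$ and $H$, with $B$ invertible, such that
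\begin{equation}\label{eq:john}
\{Bu:|u|\le1\}\subseteq\mathcal W_h\subseteq\{Bu:|u|\le\sqrt n\},\qquad
\|x\|_o\le E|Hx|\le\sqrt n\,\|x\|_o .
\end{equation}
The pair $(F,H)$ is observable. Steady-state Kalman filtering theory \cite{AM} gives $P\succ0$ such that
\begin{equation}\label{eq:ric}
\Omega=I+HPH\T,\quad G=FPH\T\Omega^{-1},\quad F_c=F-GH,\quad P=FPF_c\T+BB\T ,
\end{equation}
and $F_c$ is Schur stable. Put $\Theta_i=HF_c^{i-1}[\,B\ \ {-G}\,]$ for $i\ge1$, and $\kappa=\|\Omega\|^{1/2}\ge1$. The innovations of this filter are white. That is, $\Theta(z)=[\,0\ \ I\,]+\sum_{i\ge1}\Theta_iz^{-i}$ satisfies $\Theta(z)\Theta(z)^*=\Omega$ for $|z|=1$.

We now use the argument of Boyd and Doyle \cite{BD}. The block Hankel operator $(\Theta_{i+j+1})_{i,j\ge0}$ has norm at most $\kappa$ and rank at most $n$. Its nuclear norm is thus at most $n\kappa$. The nuclear norm bounds the sum of the norms of the blocks on the diagonal, and likewise on the first superdiagonal. Hence
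\begin{equation}\label{eq:l1}
\sum_{i\ge1}\|\Theta_i\|\le2n\kappa .
\end{equation}

\emph{Step 2: a bound on $\kappa$.} Let $a$ be a unit vector with $\Omega a=\kappa^2a$. Define
\[
\lambda_i=(F_c\T)^iH\T a,\qquad \zeta_{-i}=P\lambda_i\quad(i\ge0),\qquad u_{-i}=B\T\lambda_{i-1}\quad(i\ge1).
\]
From \eqref{eq:ric} we have $HPF_c\T=G\T$, and therefore, for $i\ge1$,
\[
\zeta_{-i+1}=F\zeta_{-i}+Bu_{-i},\qquad
\begin{bmatrix}u_{-i}\\-H\zeta_{-i}\end{bmatrix}=\Theta_i\T a,\qquad
|H\zeta_0|=\kappa^2-1 .
\]
By \eqref{eq:john}, the vector $Bu_{-i}$ is produced in one block by disturbances with $\|w\|_Q\le|u_{-i}|\le\|\Theta_i\|$. This gives a solution of the state equation with $x_{-ih}=\zeta_{-i}$, which decays exponentially into the past. Continue it with $w_k=0$ for $k\ge0$. By \eqref{eq:short} and \eqref{eq:john}, its output in block $-i$ is at most
\[
E\big(|H\zeta_{-i}|+|u_{-i}|\big)\le\sqrt2\,E\|\Theta_i\| .
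\]
By \eqref{eq:l1}, this solution multiplied by $1/(3n\kappa\Lambda)$ satisfies the hypotheses of Lemma~\ref{lem:force}. Thus $\|\zeta_0\|_o\le3n\kappa\Lambda E$. It follows that $\kappa^2-1\le3n^{3/2}\Lambda\kappa$, and so
\begin{equation}\label{eq:kappa}
\kappa\le4n^{3/2}\Lambda .
\end{equation}

\emph{Step 3: bounded pasts.} For a trajectory as in the statement, write $x_{(l+1)h}=Fx_{lh}+Bu_l$ with $|u_l|\le\sqrt n$. Substituting $F=F_c+GH$ gives
\[
Hx_{ih}=HF_c^ix_0+\sum_{l=0}^{i-1}\Theta_{i-l}\begin{bmatrix}u_l\\-Hx_{lh}\end{bmatrix}.
\]
For $l<i$, \eqref{eq:short} gives $\|x_{lh}\|_o\le2E'$. Each stacked vector thus has norm at most $3\sqrt n\,E'/E$. By observability, the bounds on $s_0,\dots,s_{n-1}$ confine $x_0$ to a bounded set. We may therefore choose $i_0\ge n$ so that $|HF_c^ix_0|\le1$ for all $i\ge i_0$ and all these trajectories. Now \eqref{eq:john}, \eqref{eq:l1} and \eqref{eq:kappa} give
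\[
\|x_{ih}\|_o\le E+6n^{3/2}\kappa E'\le25n^3\Lambda E'.\qedhere
\]
\end{proof}

\subsection{Selection of measurements}

The next lemma combines the passage to tensor powers, as in \cite{Barv}, with online selection by leverage, as in \cite{WY}. For an integer $p\ge1$, let $D=\binom{n+p-1}{p}\le n^p$.

\begin{lem}\label{lem:select}
For $M\ge4$ there is $S_0\subseteq\{0,\dots,h-1\}$ with $|S_0|\le4pD\log_2(nM)$ such that, for all $x\in\mathbb R^n$ and $0\le k<h$,
\begin{equation}\label{eq:select}
|CA^kx|^{2p}\le\big(\|x\|_o/M\big)^{2p}+\sum_{j\in S_0,\ j\le k}|CA^jx|^{2p}.
\end{equation}
\end{lem}

\begin{proof}
The polynomials $(CA^kx)^p$, $0\le k<h$, span a space of dimension $d\le D$. Choose among them a basis of maximal volume, and let $X(x)\in\mathbb R^d$ list its values. By Cramer's rule, $(CA^kx)^p=\psi_k\T X(x)$ with $\psi_k\in[-1,1]^d$.

Start with $Z=M^{-2p}d^{-1}I$, so that $X\T ZX\le(\|x\|_o/M)^{2p}$. Scan $k=0,\dots,h-1$. If $\psi_k\T Z^{-1}\psi_k>1$, put $k$ into $S_0$ and add $\psi_k\psi_k\T$ to $Z$. Inequality \eqref{eq:select} is trivial for selected $k$. For the other $k$ it follows from the Cauchy--Schwarz inequality.

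Each selection at least doubles $\det Z$ and adds at most $d$ to the trace of $Z$. By the arithmetic--geometric mean inequality, $2^{|S_0|}\le(1+|S_0|DM^{2p})^D$. With $t=|S_0|/D$ this gives $2^t\le(1+t)(nM)^{2p}$. Since $1+t\le2^{t/2}$ for $t\ge6$, we obtain $t\le4p\log_2(nM)$.
\end{proof}

\subsection{The schedule}

\begin{thm}\label{thm:upper}
Let $E\ge r$, let $p\ge1$ be an integer, and put
\[
N=41\,p\binom{n+p-1}{p}\log_2\frac{2nE}{r},\qquad E'=E+(E+r)N^{1/(2p)} .
\]
Then every system \eqref{eq:sys} of order $n$ satisfies
\[
\rtt(E')\le2N\,\rall(E).
\]
Eventually periodic schedules suffice.
\end{thm}

\begin{proof}
Sampling at every instant has accuracy $r$, so we may assume $\rall(E)<1$. Take $\rho\in(\rall(E),1]$ and a trigger with accuracy $E$ and rate below $\rho$. Put $h=\lfloor1/\rho\rfloor$, so that $\rho\le1/h\le2\rho$.

Apply Lemma~\ref{lem:select} with $M=2^{10}n^4\Lambda^2$. Since $nM\le(2n\Lambda)^{10}$, we have $1+|S_0|\le N$. The bounds $D\le n^p$, $p^{1/(2p)}\le1.21$ and $\log_2(2n\Lambda)\le2n\Lambda$ give $N^{1/(2p)}\le11n\Lambda$. Hence $E'\le33n\Lambda E$, and
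\begin{equation}\label{eq:loop}
25n^3\Lambda E'\le ME .
\end{equation}
With $i_0$ from Lemma~\ref{lem:prior}, let $S$ consist of all times before $i_0h$ and of the sets $ih+S_0$ for $i\ge i_0$. Its rate is $|S_0|/h\le2N\rho$.

We check the criterion of Lemma~\ref{lem:crit}. Suppose a trajectory has output at most $r$ in modulus on $S\cap[0,k]$. We show by induction that $|s_t|\le E'$ for all $t\le k$. This is clear for $t<i_0h$. Let $t=ih+j$ with $i\ge i_0$ and $0\le j<h$. The induction hypothesis, Lemma~\ref{lem:prior} and \eqref{eq:loop} give $\|x_{ih}\|_o\le ME$. By \eqref{eq:short}, $|CA^lx_{ih}|\le E+r$ for all $l\in S_0$ with $l\le j$. Then \eqref{eq:select} gives $|CA^jx_{ih}|\le(E+r)N^{1/(2p)}$, and \eqref{eq:short} gives $|s_t|\le E'$.

Letting $\rho$ decrease to $\rall(E)$ completes the proof.
\end{proof}

\begin{rem}
Theorem~\ref{thm:upper} extends to stochastic triggers, with $4N$ in place of $2N$. Here the random seed is shared with the observer and independent of the run, accuracy is required for every seed, and the rate is defined with $\mathbb E\gamma_k$. In Lemma~\ref{lem:force}, one of the two signs then produces an event with probability at least $1/2$. The lemma thus holds when the rate is below $1/(2h)$, and the trigger is used nowhere else.
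\end{rem}

\section{Extremal Examples}\label{sec:ex}

Let $n=2m$, and let $U$ be block diagonal with planar rotations through $\theta_1,\dots,\theta_m$. Put
\[
C_0=[\,1\ 0\ \cdots\ 1\ 0\,],\qquad \chi(j)=\frac1mC_0U^jC_0\T=\frac1m\sum_{i=1}^m\cos j\theta_i .
\]
The pair $(U,C_0)$ is observable when the $n$ eigenvalues of $U$ are distinct. For independent uniform angles $\phi_i$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\mathbb P\Big(\Big|\frac1m\sum_i\cos\phi_i\Big|\ge\alpha\Big)\le2e^{-m\alpha^2/2}.
\end{equation}
The use of such nearly orthogonal vectors to obstruct sampling follows the static results \cite{KKT,Du,LSW}.

\subsection{Oscillator banks}

\begin{thm}\label{thm:bank}
Let $\theta_1,\dots,\theta_m,\pi$ be linearly independent over $\mathbb Q$. Fix $E>2r$ and $E'\ge r$. For every sufficiently large integer $h$, and then every sufficiently small $q>0$, the system $A=2^{1/h}U$, $C=C_0$, $Q=q^2I$ satisfies
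\begin{align}
h\,\rml(E)&\le4608\Big(\frac{E}{E-2r}\Big)^2\log(2n),\label{eq:bankup}\\
h\,\rtt(E')&\ge\frac{\max\big\{n,\ \tfrac13\exp\big(nr^2/(16E'^2)\big)\big\}}{\log_2(4E'/r)} .\label{eq:banklow}
\end{align}
The bound \eqref{eq:bankup} is achieved by a trigger of the form \eqref{eq:trig}.
\end{thm}

\begin{proof}
By Weyl's theorem, the sequence $j(\theta_1,\dots,\theta_m)$ is equidistributed on the torus. Thus $\sup_{j\ge1}|CU^{-j}x|$ is the sum of the lengths of the $m$ planar components of $x$, which is at least $\|x\|_1/\sqrt2$. By compactness, for large $h$,
\begin{equation}\label{eq:sidon}
\|x\|_1\le2\max_{1\le j\le h}|CU^{-j}x|\le4\max_{1\le j\le h}|CA^{-j}x|\qquad\text{for all }x .
\end{equation}

\emph{The trigger.} Put $g=(E-2r)/2$ and $\delta=E-r=r+2g$. Any references give accuracy $E$, so it remains to choose references that cause few events. Take $c_k=0$ in the first block, and take $q$ so small that $q\sum_{j<2h}|CA^j|\le g$.

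Consider a block starting at $t\ge h$, and put $\bar x=A^hx_{t-h}$. Then $|s_{t+j}-CA^j\bar x|\le g$ for $-h\le j<h$. From the record choose $\hat x$ with $|CA^j\hat x-z_{t+j}|\le E+g$ for $-h\le j<0$. This is possible because $\bar x$ qualifies. Since $2(E+g)\le3E$, \eqref{eq:sidon} gives $\|\bar x-\hat x\|_1\le12E$. Hence there is a probability vector $\mu^*\in\mathbb R^{2n}$ with
\[
CA^j(\bar x-\hat x)=\langle\mu^*,f_j\rangle,\qquad f_j=12E\,[\,CA^j\ \ {-CA^j}\,].
\]
For $0\le j<h$, the entries of $f_j$ are bounded by $Y=24E$.

We learn $\mu^*$ by the multiplicative update of \cite{Litt,KW}. Start the block with the uniform probability vector $\mu$, and set $c_{t+j}=CA^j\hat x+\langle\mu,f_j\rangle$. At an event, let $\sigma$ be the sign of $y_{t+j}-c_{t+j}$. Multiply each $\mu_l$ by $\exp(\sigma gf_{j,l}/Y^2)$ and renormalize. An event implies $\sigma\langle\mu^*-\mu,f_j\rangle>g$. By Hoeffding's lemma, the relative entropy $\sum_l\mu_l^*\log(\mu_l^*/\mu_l)$ then changes by at most
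\[
-\frac{g}{Y^2}\,\sigma\langle\mu^*-\mu,f_j\rangle+\frac{g^2}{2Y^2}\le-\frac{g^2}{2Y^2}.
\]
It starts at no more than $\log(2n)$ and stays nonnegative. The block thus has at most $2Y^2g^{-2}\log(2n)$ events, which proves \eqref{eq:bankup}.

\emph{The linear lower bound.} Let $S$ be a schedule with accuracy $E'$. Let $\mathcal X_k$ be the set of states $x_k$ of disturbance-free trajectories with $|s_j|\le r$ on $S\cap[0,k)$. It is symmetric and convex, with nonempty interior. For $k\ge h$, Lemma~\ref{lem:crit} and \eqref{eq:sidon} give $|Cx|\le\|x\|_1\le4E'$ on $\mathcal X_k$.

By Brunn's theorem, the volume of the section $\mathcal X_k\cap\{Cx=t\}$ is nonincreasing in $|t|$. A sample therefore retains at least the fraction $r/(4E')$ of the volume of $\mathcal X_k$. Each time step multiplies the volume by $2^{n/h}$. Since the volume stays bounded, the density of $S$ is at least $n/(h\log_2(4E'/r))$.

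\emph{The exponential lower bound.} Put $\alpha=r/(2E')$, and let $\mathcal B$ be the set of lags $j\ge0$ with $2^{-j/h}|\chi(j)|>\alpha$. All of them are less than $h\log_2(1/\alpha)$. By equidistribution and \eqref{eq:hoef}, for large $h$,
\[
|\mathcal B|\le3e^{-m\alpha^2/2}\,h\log_2(1/\alpha).
\]
For any $k$, the disturbance-free trajectory with $x_k=2E'C\T/m$ has $s_{k-j}=2E'2^{-j/h}\chi(j)$. It has $s_k=2E'$, and $|s_{k-j}|\le r$ for $j\notin\mathcal B$. By Lemma~\ref{lem:crit}, $S$ must meet $k-\mathcal B$ for every $k$. Its density is therefore at least $1/|\mathcal B|$, which completes the proof of \eqref{eq:banklow}.
\end{proof}

\begin{rem}
Fix $r\le E_0<2r<E$, and take $E'>E_0r/(2r-E_0)$. By Theorem~\ref{thm:sub}, the lower bound \eqref{eq:banklow} also holds for $h\,\rml(E_0)$. On the same system, memoryless triggers thus need $e^{\Omega(n)}$ events per doubling time at accuracy $E_0$, and only $O(\log n)$ at accuracy $E$. In the terms of Lemma~\ref{lem:transfer}, the transition occurs when $\epsilon$ is inflated by a factor of $4$.
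\end{rem}

We can now answer the two problems of Section~\ref{sec:prob}.

\begin{cor}\label{cor:law}
If $1\le\Lambda<2$ and $L>1/(2-\Lambda)$, then $V_n(\Lambda,L)\le1$ for all $n$. If $\Lambda>2$, there are positive $c,c',n_0$, depending only on $\Lambda$, such that for $n\ge n_0$,
\begin{align*}
\exp\frac{cn}{L^2}&\le V_n(\Lambda,L)\le\exp\frac{c'n\log L}{L^2} &&\text{if }\ 4\le L\le\sqrt{n/\log n},\\
\frac{cn}{\log n\,\log L}&\le V_n(\Lambda,L)\le c'n\log n &&\text{if }\ L\ge c'\sqrt{n\log n}.
\end{align*}
The two displayed upper bounds remain true with $\rall$ in place of $\rml$.
\end{cor}

\begin{proof}
The first assertion is Theorem~\ref{thm:sub}. The lower bounds follow from Theorem~\ref{thm:bank}, with order $2\lfloor n/2\rfloor$ and $E'=LE$. In the first range $n/L^2\ge\log n$, so the exponential absorbs the logarithmic factors.

For the upper bounds put $L_1=(L-1)/2$. The number $N$ in Theorem~\ref{thm:upper} increases with the order. That theorem therefore gives $V_n(\Lambda,L)\le2N$ whenever $N\le L_1^{2p}$. In the second range take $p=1$. In the first range put $t=3/(2L_1^2)\le2/3$. The series of $(1-t)^{-n}$ gives
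\[
\binom{n+p-1}{p}\le t^{-p}(1-t)^{-n}\le(2/3)^pL_1^{2p}\,e^{22n/L^2},
\]
where we used $-\log(1-t)\le2t$ and $L_1\ge3L/8$. Take $p=\lceil100n/L^2\rceil\ge100\log n$. Then $N\le L_1^{2p}$ for large $n$, and so $V_n(\Lambda,L)\le L^{2p}$.
\end{proof}

\subsection{Send-on-delta on a stable system}

The trigger of Theorem~\ref{thm:bank} uses a designed reference and an unstable system. An exponential saving needs neither.

\begin{thm}\label{thm:sod}
Fix $\delta>2r$ and $E'\ge r$. There is $c>0$ such that, for every sufficiently large even $n$, some system \eqref{eq:sys} of order $n$ with $\|A\|<1$ has both of the following properties. Send-on-delta with threshold $\delta$ has accuracy $\delta+r$ and rate at most $e^{-cn}$. Every schedule with accuracy $E'$ samples at every instant.
\end{thm}

\begin{proof}
Put $\alpha=r/(2E')$, $g=\delta/2-r$, $J=e^{m\alpha^2/4}$ and $W=\lfloor\sqrt J\rfloor$. Let $p=\lfloor\beta m\rfloor$, and let $\mathcal N\le\binom{2m+2p}{2p}$ be the number of nonzero $\nu\in\mathbb Z^m$ with $\|\nu\|_1\le2p$. Fix $\beta>0$ so small that, for all large $m$,
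\begin{equation}\label{eq:beta}
2\beta(10E'/g)^2\le e^{-1},\qquad 2\mathcal N/W\le(2p/m)^p .
\end{equation}
This is possible because $\log\mathcal N+p\log(m/(2p))=O(m\beta\log(1/\beta))$, whereas $\log W\sim m\alpha^2/8$.

Choose the angles independently and uniformly. With positive probability for large $m$, the eigenvalues of $U$ are distinct and
\begin{equation}\label{eq:angles}
|\chi(j)|\le\alpha\quad(1\le j\le J),\qquad |1-e^{{\rm i}\nu\cdot\theta}|\ge1/\mathcal N\quad(0<\|\nu\|_1\le2p).
\end{equation}
Indeed, the first condition fails with probability at most $2/J$ by \eqref{eq:hoef}. The second fails with probability at most $1/2$, since each $\nu\cdot\theta$ is uniform modulo $2\pi$. Fix such angles and put
\[
\lambda=\alpha^{1/J},\qquad A=\lambda U,\qquad C=C_0/\sqrt m,\qquad q=2E'(1-\lambda^2),\qquad Q=q^2I .
\]

\emph{Schedules.} For any $k$, the states $x_{k-j}=2E'\lambda^jU^{-j}C\T$, $0\le j\le k$, are generated by disturbances of length at most $q$. They give $s_k=2E'$. For $j\ge1$ they give $|s_{k-j}|=2E'\lambda^j|\chi(j)|\le r$. By Lemma~\ref{lem:crit}, a schedule with accuracy $E'$ contains $k$.

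\emph{Send-on-delta.} For fixed $x$, write $CU^jx=m^{-1/2}\sum_ia_i\cos(j\theta_i+\phi_i)$ with $\sum_ia_i^2=|x|^2$. Expanding the power gives
\[
(CU^jx)^{2p}=\sum_{\|\nu\|_1\le2p}b_\nu e^{{\rm i}j\nu\cdot\theta},\qquad \sum_\nu|b_\nu|\le|x|^{2p}.
\]
The coefficient $b_0$ is the corresponding moment for independent uniform phases. Khintchine's inequality bounds it by $(2p/m)^p|x|^{2p}$. Summing geometric series and using \eqref{eq:beta} and \eqref{eq:angles}, we get
\begin{equation}\label{eq:moment}
\frac1W\sum_{j=0}^{W-1}(CU^jx)^{2p}\le2(2p/m)^p|x|^{2p}.
\end{equation}

Since $q/(1-\lambda)\le4E'$, every trajectory has $|x_t|\le5E'$ for all large $t$. Also $Wq\le g/2$ for large $m$. For $0\le j<W$, the inequality $|s_{t+j}|>g$ therefore implies $|CU^jx_t|>g/2$. By \eqref{eq:moment}, \eqref{eq:beta} and Markov's inequality, the times with $|s_k|>g$ have upper density at most $2e^{-p}$.

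The measurements at two consecutive events differ by more than $2r+2g$. At least one of the two events thus has $|s_k|>g$. The rate is at most $4e^{-p}$, which proves the theorem.
\end{proof}

\subsection{A second-order system}

As $p\to\infty$, the accuracy in Theorem~\ref{thm:upper} tends to $2E+r$. Hence $V_n(\Lambda,L)$ is finite for every $L>2+1/\Lambda$. The following example shows that the leading constant $2$ cannot be lowered.

Take $A={\rm diag}(1,0)$, $C=[\,1\ 1\,]$ and $Q={\rm diag}(q_1^2,q_2^2)$. Use \eqref{eq:trig} with $\delta=q_2+r+g$, where $g>0$. At each event, move the reference by $g$ toward the received value. After time $0$, each event reduces the distance between the reference and $x^1_k$ by $g$, and each time step increases it by at most $q_1$. The rate is thus at most $q_1/g$, and the accuracy is $E=q_2+2r+g$.

Now consider the trajectory with $x^1\equiv q_2+r$, $x^2_j=-q_2$ for $j<k$, and $x^2_k=q_2$. It has $s_j=r$ for $j<k$ and $s_k=2q_2+r$. By Lemma~\ref{lem:crit}, a schedule with accuracy below $2q_2+r=2E-3r-2g$ must sample at every instant. Taking $g$ small and letting $q_1\to0$ gives $V_2(\Lambda,L)=\infty$ whenever $1\le L<2-3/\Lambda$.

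\section{Conclusion}\label{sec:conc}

We have measured the worst-case value of the no-event instants for observable single-output systems with bounded noise and raw-measurement packets. Below twice the noise bound, a memoryless trigger can be replaced by a fixed schedule with no larger rate and a system-independent loss of accuracy. Above that level, silence can save a factor exponential in the order of the system. For fixed $E/r$, no causal trigger saves more than an exponential factor against schedules that are allowed four times its error. The saving falls to $O(n\log n)$ when schedules may lose a sufficiently large multiple of $\sqrt{n\log n}$ in accuracy.

The exponents in Corollary~\ref{cor:law} differ by a factor $\log L$. A gap of the same form appears in Alon's bounds for the rank of matrices close to the identity \cite{Alon}. We have not closed this gap, and we have not settled the boundary case $E=2r$ or treated several separately triggered sensors.

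\begin{thebibliography}{99}\small

\bibitem{Alon} N. Alon. Problems and results in extremal combinatorics I. \emph{Discrete Mathematics}, 273, 2003.

\bibitem{AM} B. D. O. Anderson and J. B. Moore. \emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem{AH} D. J. Antunes and J. P. Hespanha. Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033, 2023.

\bibitem{AB} K. J. \AA str\"om and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. \emph{IEEE Conference on Decision and Control}, 2002.

\bibitem{Barv} A. Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{International Mathematics Research Notices}, 2014.

\bibitem{BD} S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems \& Control Letters}, 9, 1987.

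\bibitem{Ding} F. Ding, L. Qiu and T. Chen. Reconstruction of continuous-time systems from their non-uniformly sampled discrete-time systems. \emph{Automatica}, 45, 2009.

\bibitem{Du} S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{International Conference on Learning Representations}, 2020.

\bibitem{KKT} B. Kashin, S. Konyagin and V. Temlyakov. Sampling discretization of the uniform norm. \emph{Constructive Approximation}, 57, 2023.

\bibitem{Khoj} M. J. Khojasteh, P. Tallapragada, J. Cort\'es and M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594, 2016.

\bibitem{KW} J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132, 1997.

\bibitem{LSW} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{International Conference on Machine Learning}, 2020.

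\bibitem{Litt} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem{Luo} J. Luo, A. Ephremides and N. Pappas. Innovation-based sampling for new information. arXiv:2609.37757, 2026.

\bibitem{MV} M. Milanese and A. Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: An overview. \emph{Automatica}, 27, 1991.

\bibitem{Misk} M. Miskowicz. Send-on-delta concept: An event-based data reporting strategy. \emph{Sensors}, 6, 2006.

\bibitem{Shi} D. Shi, T. Chen and L. Shi. An event-triggered approach to state estimation with multiple point- and set-valued measurements. \emph{Automatica}, 50, 2014.

\bibitem{TWW} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{Trimpe} S. Trimpe. Event-based state estimation: An emulation-based approach. arXiv:1703.08342, 2017.

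\bibitem{Wang} L. Y. Wang, C. Li, G. G. Yin, L. Guo and C.-Z. Xu. State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. \emph{IEEE Transactions on Automatic Control}, 56, 2011.

\bibitem{WY} D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. \emph{IEEE Symposium on Foundations of Computer Science}, 2022.

\bibitem{Wu} J. Wu, Q.-S. Jia, K. H. Johansson and L. Shi. Event-based sensor data scheduling: Trade-off between communication rate and estimation quality. \emph{IEEE Transactions on Automatic Control}, 58, 2013.

\bibitem{ZSC} K. Zheng, D. Shi and T. Chen. Event-triggered observability: A set-membership perspective. arXiv:2203.16075, 2022.

\end{thebibliography}
\end{document}
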